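# Off-Policy Evaluation Under Arbitrary Dropout: Minimax Rates and an Exact Efficiency Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing approach to off-policy evaluation (OPE) with nonignorable dropout needs a shadow variable, a correct propensity model, and the assumption that dropout does not depend on the future. We show that none of these is needed when trajectories are long, and we determine the cost of giving them up. Each of $n$ trajectories of length $T$ may be cut at a time that depends arbitrarily on the whole trajectory. We derive the minimax rate in terms of the attrition curve and of how far ahead dropout can look. For evenly spread attrition, unrestricted foresight and $T\gg\sqrt n\log^2n$, the rate is $n^{-1/4}T^{-1/2}$. In this regime we construct a confidence bound that is valid under every dropout mechanism that leaves a positive fraction of completers. If the actual mechanism is Markov with cumulative hazard $\Lambda$, the $(1-\delta)$-quantile of the distance from the bound to the true value is asymptotically
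$$\sigma\sqrt{2\Lambda(z_\alpha+z_\delta)}\;n^{-1/4}T^{-1/2},$$
where $\sigma^2$ is the complete-data efficiency bound. No procedure with the same validity guarantee does better, even in the constant.

## 1 Introduction

Reinforcement learning is increasingly applied to long records from a modest number of people, as in mobile health and patient monitoring. OPE uses such records to estimate the value of a policy before it is deployed. Many records end early, and the reasons for this are seldom unrelated to the outcome.

Wang, Xu, Lu and Song (2025) showed that nonignorable dropout can bias the complete-case value estimator, and they corrected the bias by inverse probability weighting. Their correction requires a shadow variable and a correctly specified propensity. It also requires dropout to depend on the trajectory only through the current transition. They name the difficulty of justifying the missingness mechanism as a limitation of their method.

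The last requirement is easy to violate. A participant may leave because of a prognosis that shows up in the state weeks later. A curator may delete the part of a record that precedes an adverse event. In both cases dropout depends on the future, so even the transitions observed before dropout need not follow the true dynamics. This leads to our question:

*How precisely can a policy be evaluated if nothing is assumed about why subjects leave?*

For a single decision, the answer is an interval that does not shrink (Manski, 1989). Long Markov trajectories behave differently, as the following heuristic suggests. Suppose that we use only the first $m$ steps of each record. The sampling error is then $(nm)^{-1/2}$. A fraction of order $m/T$ of the subjects has left by that time, and their removal can shift a robust average by $(m/T)m^{-1/2}$. The two errors balance at $m=T/\sqrt n$, when about $\sqrt n$ subjects have left, and both then equal $n^{-1/4}T^{-1/2}$.

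Our contributions are these.

- **Minimax rates.** We prove upper and lower bounds for a general attrition curve and a general amount of foresight (Theorem 4.3). They match up to constants whenever the relevant time scales exceed $\log^2(nT)$.
- **Inference without a dropout model.** We construct a confidence bound from a statistic that dropout can only decrease (Theorem 4.4). It needs no shadow variable, propensity model or propensity positivity, and it allows continuous states.
- **An exact efficiency bound.** We find the power envelope of all confidence bounds that are valid under arbitrary dropout, and our bound attains it at any chosen point (Theorem 4.5 and Corollary 4.6). We also show that every interval that concentrates at rate $(nT)^{-1/2}$ has worst-case coverage tending to zero.

## 2 Related Work

**Off-Policy Evaluation.** With complete data, the doubly robust score attains the semiparametric efficiency bound (Kallus and Uehara, 2022). We use this score, with the linear estimators of the Q-function and density ratio studied by Shi et al. (2022) and Uehara et al. (2020).

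**High-Confidence OPE.** Shi et al. (2022) give Wald intervals for the value. Karampatziakis et al. (2021) and Waudby-Smith and Ramdas (2024) obtain confidence bounds by betting. Betting wealth remains valid evidence at stopping times, but a future-dependent dropout time is not a stopping time. The idea of setting winnings aside to protect evidence appears in Dawid et al. (2011), and our rule for doing so is the dividend barrier of de Finetti (1957). We compare bounds by quantiles of their excess length, following Armstrong and Kolesár (2018).

**Missing Data.** Wang et al. (2025) is the closest work. It combines the dropout model of Diggle and Kenward (1994) with shadow-variable identification. Kenward et al. (2003) discuss the exclusion of future dependence. Later sequential work treats missing rewards (Wei et al., 2026), missing state features (Wendland et al., 2026) and self-censoring (Díaz, 2026), each under structural restrictions on the mechanism.

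Ma et al. (2024) study unrestricted mechanisms in mean estimation and regression. Their Theorem 3 characterizes the attainable observed laws by maximizing test functions over missingness patterns. For monotone patterns this is a running maximum. The term $F(m)/\sqrt m$ below parallels the rate for untrusted batches (Qiao and Valiant, 2018). Our lower bounds use random times with a prescribed survival process (Li and Rutkowski, 2012) and maximal agreement couplings (Völlering, 2016; Ernst et al., 2019). To our knowledge, the rate formula, the power envelope and its attainment are new, even for independent observations within each trajectory.

## 3 Preliminaries

The state space is standard Borel, the action set is finite, and $\gamma\in(0,1)$ is the discount factor. Write $X_t=(S_t,A_t)$, $O_t=(X_t,R_{t+1},S_{t+1})$ and $\mathcal F_t=\sigma(O_0,\dots,O_{t-1},X_t)$. The following assumption on the complete data is in force throughout.

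**Assumption 3.1 (Markov decision process).** Given $\mathcal F_t$, the pair $(R_{t+1},S_{t+1})$ has law $p(\cdot\mid X_t)$. Given $S_t$ and the past, $A_t$ has law $b(\cdot\mid S_t)$. The kernel $p$, the behavior policy $b$ and the law of $S_0$ are unknown.

Let $\pi$ be the target policy, let $Q$ be its Q-function, and put $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$. The estimand is $V=\int Q(s,\pi)\,\mathbb G(ds)$ for a known reference law $\mathbb G$.

We write $\mu$ for the stationary law under $b$ of a state, a state-action pair or a transition $O=(X,R,S')$. Its expectation and $L^2$ norm are $\mu f$ and $\|f\|_2$. Let $\omega$ be the $\mu$-density of $\sum_t\gamma^tP^\pi_{\mathbb G}(X_t\in\cdot)$. Telescoping gives, for bounded $f$,
$$\mu\big[\omega(X)\{f(X)-\gamma f(S',\pi)\}\big]=\int f(s,\pi)\,\mathbb G(ds).\tag{1}$$
The efficient influence function for complete data and its variance are
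$$\phi(O)=\omega(X)\,\varepsilon(O),\qquad \varepsilon(O)=R+\gamma Q(S',\pi)-Q(X),\qquad \sigma^2=\mu\phi^2.$$
Our lower bounds use only the submodel
$$p_h(dr,ds'\mid x)=\{1+h\phi(x,r,s')\}\,p(dr,ds'\mid x),\tag{2}$$
with $b$ and the initial law unchanged. Its path law is $P_h$ and its value is $V_h$.

Limits are taken as $n\to\infty$ with $T=T_n$. The process and the mechanism may vary with $n$, provided that the constants $K$ and $\rho$ of Appendix A and a constant $c_0>0$ stay fixed. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 4 Off-Policy Evaluation with Arbitrary Dropout

Each subject has a dropout time $C\in\{0,\dots,T\}$. We observe $n$ independent copies of $(C,O_0,\dots,O_{C-1},X_C)$.

### 4.1 Missing Data Mechanisms

**Definition 4.1 (Mechanism and foresight).** A *mechanism* specifies $C$ as any measurable function of the complete trajectory and an independent random seed. It has *foresight* $k\ge1$ if $(C+k)\wedge T$ is a stopping time of $(\mathcal F_t)$ enlarged by the seed. For a nondecreasing $F$ with values in $[0,1]$, the class $\mathcal M(F,k)$ consists of the mechanisms with foresight $k$ that satisfy $P(C<t)\le F(t)$ for all $t\le T$.

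Every mechanism has foresight $T$.

**Definition 4.2 (Markov mechanism).** A mechanism is *Markov with cumulative hazard* $\Lambda$ if, for a function $\lambda=\lambda_n$,
$$P(C\ge t\mid\mathcal F_T)=G_t:=\prod_{u<t}\{1-\lambda(O_u)\},\qquad K^{-1}\le T\lambda\le K,\qquad T\mu\lambda\to\Lambda.$$

This is the model of Wang et al. (2025, Assumption 4.4), scaled so that a fraction $e^{-\Lambda}$ of subjects completes the study. It has foresight one and includes both ignorable and nonignorable dropout. We use it only to measure precision. Coverage never depends on it.

### 4.2 Value Estimation Under Arbitrary Dropout

Given the estimates $\widehat Q$ and $\widehat\omega$ of Section 4.4, define the score
$$Y(O)=\int\widehat Q(s,\pi)\,\mathbb G(ds)+\widehat\omega(X)\{R+\gamma\widehat Q(S',\pi)-\widehat Q(X)\},\qquad Y_t=Y(O_t).\tag{3}$$
Let $\ell=\lceil4\log(nT)/\log(1/\rho)\rceil$. For a period $d>\ell$, *block* $j$ is the set of times $I_j=\{(j-1)d+\ell,\dots,jd-1\}$. It is *observed* if $C\ge jd$.

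The point estimator has a truncation time $m\le T$. Put $k'=k\wedge m$ and $d=2\ell$, and split the subjects into three groups of nearly equal size.

1. On the first group, compute $\widehat Q$ and $\widehat\omega$ with truncation time $m$.
2. On the second group, let $\widetilde v$ be the average of $Y_t$ over $\ell\le t<m$ and over subjects with $C\ge m$.
3. On the third group, divide each subject's first $\lfloor m/d\rfloor$ blocks into *windows* of $\lceil k'/d\rceil$ consecutive blocks. Within each window, accumulate the block totals of $Y_t-\widetilde v$. Once the running sum exceeds $K_0\sqrt{k'}$ in absolute value, discard the later blocks of that window.
4. Let $\widehat V$ be the average of $Y_t$ over the observed blocks of the third group that remain.

Here $K_0$ is a large constant depending only on $K,\rho,\gamma,c_0$. Define
$$r(m)=\frac1{\sqrt{nm}}+\frac{F(m)\sqrt{k\wedge m}}{m},\qquad r^*=\min_{1\le m\le T}r(m).\tag{4}$$

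**Theorem 4.3 (Minimax rate).**

(a) *Suppose that $F(m)\le1-c_0$ and $k\wedge m\ge\ell^2$, and that Assumptions A.1 and A.2 hold at precision $r(m)$. Then $\widehat V-V=O_p(r(m))$ along every sequence of mechanisms in $\mathcal M(F,k)$.*

(b) *Fix any process satisfying Assumption A.1 with $\sigma>0$. There is $c>0$ such that the following holds for all $n,T,F,k$, with $h=cr^*$. There are mechanisms in $\mathcal M(F,k)$ for $p$ and for $p_h$ such that every estimator has error at least $c\sigma^2r^*/4$, with probability at least $1/3$, under one of the two resulting laws.*

Thus $r^*$ is the minimax rate whenever the minimum in (4) is attained, up to a constant, at some $m$ covered by (a). If only the condition $k\ge\ell^2$ fails, replacing $k$ by $\ell^2$ loses at most a factor $\ell$.

For evenly spread attrition, $F(t)\asymp t/T$, and $T\ge\sqrt n$, formula (4) gives
$$r^*\asymp\min\Big\{\frac1{\sqrt{nT}}+\frac{\sqrt k}{T},\ \frac1{n^{1/4}\sqrt T}\Big\}.$$
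So foresight of $T/\sqrt n$ steps, a vanishing fraction of the study, does as much harm as knowledge of the entire future. If $T\le\sqrt n$, then $r^*\asymp1/T$. For bounded $T$, therefore, identifying assumptions such as those of Wang et al. (2025) cannot be avoided.

### 4.3 Value Inference Under Arbitrary Dropout

From now on foresight is unrestricted. Put
$$t_*=T/\sqrt n,\qquad r_n=n^{-1/4}T^{-1/2},\qquad d=\lceil\ell^{1/2}t_*^{1/4}\rceil,\qquad\theta=\vartheta/\sqrt{t_*},$$
where $\vartheta>0$ is a tuning constant. Compute $\widehat Q$ and $\widehat\omega$ from $\lceil\sqrt n\rceil$ subjects with truncation time $T$. Let $n_1$ be the number of remaining subjects.

To test a candidate value $v$, give each remaining subject one unit of working capital. In block $j$ the capital earns the return $Z_j=\theta\sum_{t\in I_j}(Y_t-v)$, and anything above one is paid out as a dividend. Formally, $W_0=1$, $D_0=0$, and
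$$W_j=\min\{1,\,W_{j-1}(1+Z_j)_+\},\qquad D_j=D_{j-1}+\{W_{j-1}(1+Z_j)-1\}_+.\tag{5}$$
At $v=V$ the game is nearly fair, so the total dividend has mean close to one. Dividends are never taken back. Hence dropout can only reduce the total, however the dropout time is chosen.

With $B=K^2/(1-\gamma)$ and $\inf\emptyset=2B$, define
$$\mathcal T(v)=\frac1{\sqrt{n_1}}\sum_{i}\{D_{i,\lfloor C_i/d\rfloor}(v)-1\},\qquad\widehat V_-=\inf\{v\in[-2B,2B]:\mathcal T(v)\le z_\alpha\}.\tag{6}$$
By induction in (5), $\mathcal T$ is continuous and nonincreasing in $v$, so $\widehat V_-$ can be found by bisection.

**Theorem 4.4 (Validity and limit law).** *Suppose that $T/(\sqrt n\log^2n)\to\infty$, that Assumptions A.1 and A.2 hold at precision $r_n$, and that $\sigma^2$ has a positive limit, also written $\sigma^2$.*

(a) *For every sequence of mechanisms with $\liminf P(C=T)>0$,*
$$\liminf P(\widehat V_-\le V)\ge1-\alpha.$$

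(b) *Under a Markov mechanism with cumulative hazard $\Lambda$, for every real $y$,*
$$P(V-\widehat V_-<yr_n)\to\Phi\Big(\frac{2(\vartheta y-\Lambda)}{\vartheta^2\sigma^2}-z_\alpha\Big).\tag{7}$$

To state the converse, fix $p$. Call a lower confidence bound *honest* if it has asymptotic coverage at least $1-\alpha$ along every sequence $p_h$ with $h=O(r_n)$ and every sequence of mechanisms with $\liminf P(C=T)>0$. The bound may use knowledge of $p$ and $b$, so that the scalar $h$ is the only unknown feature of the process.

**Theorem 4.5 (Efficiency bound).** *Fix a process satisfying Assumption A.1 with $\sigma>0$. Let the data follow this process and a Markov mechanism with cumulative hazard $\Lambda$, and let $T/\sqrt n\to\infty$.*

(a) *Every honest bound $\widetilde V_-$ satisfies, for every $y>0$,*
$$\limsup P(V-\widetilde V_-<yr_n)\le\Phi\Big(\frac{y^2}{2\Lambda\sigma^2}-z_\alpha\Big).\tag{8}$$

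(b) *If both endpoints of a confidence interval equal $V+o_p(r_n)$ under this law, then its coverage tends to zero along one of the sequences in the definition of honesty.*

By Lemma B.1 and Theorem 4.4(a), $\widehat V_-$ is honest. Taking $\vartheta=2\Lambda/y$ in (7) gives the right side of (8). This proves the main conclusion.

**Corollary 4.6 (Exact optimality).** *Assume the conditions of Theorems 4.4 and 4.5, and let $z_\alpha+z_\delta>0$. Among honest bounds, the smallest asymptotic $(1-\delta)$-quantile of $(V-\widetilde V_-)/r_n$ is*
$$y_*=\sigma\sqrt{2\Lambda(z_\alpha+z_\delta)}.$$
*It is attained by $\widehat V_-$ with $\vartheta=2\Lambda/y_*$.*

The constant depends on the mechanism only through $\Lambda$. In particular, the same price is paid when dropout is in fact completely at random, because the data cannot rule out nearby future-dependent mechanisms.

### 4.4 Nuisance Function Estimation

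No dropout propensity is estimated. Let $\xi(x)\in\mathbb R^L$ be a sieve basis and put $U(s)=\xi(s,\pi)$. Given a group of subjects and a truncation time $m$, let $\widehat{\mathbb E}$ denote the average over $\ell\le t<m$ and over the subjects with $C\ge m$. Set
$$\widehat\Sigma=\widehat{\mathbb E}\big[\xi(X)\{\xi(X)-\gamma U(S')\}^\top\big],\qquad\widehat\beta_Q=\widehat\Sigma^{-1}\widehat{\mathbb E}[\xi R],\qquad\widehat\beta_\omega=\widehat\Sigma^{-\top}\!\int U\,d\mathbb G.$$
Let $\widehat Q$ and $\widehat\omega$ be $\xi^\top\widehat\beta_Q$ and $\xi^\top\widehat\beta_\omega$, clipped to $[-B,B]$. Any estimate that is undefined is set to zero. These complete-case estimates are biased, but only the product of their errors enters $\mu Y-V$. Lemma B.3 shows that this product is small enough under every mechanism considered here.

### 4.5 Extensions

**Other estimators.** The proof of Theorem 4.4 uses only that $\widehat Q$ and $\widehat\omega$ are held out, bounded and $L^2$-consistent, with $\|\widehat Q-Q\|_2\|\widehat\omega-\omega\|_2=o_p(r_n)$.

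**Tuning.** The constant $\vartheta$ may be computed from $o(n)$ held-out subjects and clipped to a compact subset of $(0,\infty)$. Coverage is unaffected, and (7) holds with its probability limit. Under a Markov mechanism, minus the logarithm of the completion rate estimates $\Lambda$, and the variance of $Y$ among completers estimates $\sigma^2$.

**Two-sided intervals.** Apply (6) to the rewards $R$ and $-R$, each at level $\alpha/2$.

## 5 Summary

Long trajectories permit valid OPE without a model for dropout. With evenly spread attrition, the effective number of subjects falls from $n$ to $\sqrt n$, and the dividend bound (6) attains the best possible constant at any chosen quantile.

The results are asymptotic, and we have not studied finite-sample performance. They rely on the complete data being Markov and uniformly ergodic. The exact constant remains open when $T$ is of order $\sqrt n$. So does the removal of logarithmic factors from Theorem 4.3 at short time scales.

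## A Assumptions

Both assumptions concern only the complete data. The constants satisfy $K\ge1$ and $0<\rho<1$. Vector norms are Euclidean, and matrix norms are operator norms unless marked otherwise.

**Assumption A.1.**

(a) $|R|\le K$ and $\pi\le Kb$.

(b) Under $b$, $\sup_s\|P(S_t\in\cdot\mid S_0=s)-\mu\|_{TV}\le K\rho^t$ for all $t$.

(c) $\mathbb G\le K\mu$, and $P(S_1\in\cdot\mid X_0=x)\le K\mu$ for all $x$.

These conditions give $|Q|,|\omega|,|V|\le B$. By Jensen's inequality they also give $\|f(S',\pi)\|_2^2\le K\|f\|_2^2$.

**Assumption A.2 (at precision $r$).** Let $\Sigma=\mu[\xi(X)\{\xi(X)-\gamma U(S')\}^\top]$.

(a) $\sup_x|\xi(x)|\le K\sqrt L$, $\|\mu(\xi\xi^\top)\|\le K$ and $\|\Sigma^{-1}\|\le K$.

(b) There are $\beta_Q,\beta_\omega$ such that $|\xi^\top\beta_Q|,|\xi^\top\beta_\omega|\le2B$ and $\|Q-\xi^\top\beta_Q\|_2+\|\omega-\xi^\top\beta_\omega\|_2\le a_n$.

(c) $Lr\to0$ and $a_n^2/r\to0$.

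For a fixed finite process with $\mu(x)>0$ for all $x$, indicator features satisfy Assumption A.2 with $a_n=0$ whenever $r\to0$. For splines on a cube, parts (b) and (c) hold with a suitable $L$ if $Q$ and $\omega$ have Hölder smoothness above half the dimension. Compared with Wang et al. (2025), we require uniform rather than geometric ergodicity, and we approximate $\omega$ as well as $Q$.

## B Minimax and Asymptotic Results

The symbol $\lesssim$ hides constants that do not depend on $n,T,F,k,m$ or the mechanism.

We first record two consequences of Assumption A.1(b). The stationary chain is geometrically $\varphi$-mixing. The inequality $|\mathrm{Cov}(f,g)|\le2\varphi^{1/2}\|f\|_2\|g\|_2$ (Ibragimov, 1962) therefore gives
$$\mathrm{Var}_\mu\Big(\sum_{t<m}f(O_t)\Big)\lesssim m\|f\|_2^2.\tag{9}$$
Also, given $\mathcal F_t$, the process $(O_u)_{u\ge t+\ell}$ can be coupled to a stationary copy with failure probability $O((nT)^{-4})$. Put $\mathcal G_j=\mathcal F_{jd}$ and $\Xi_j=\sum_{t\in I_j}(Y_t-\mu Y)$. Conditionally on the held-out data, $Y$ is a fixed bounded function, so for $d\le T$,
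$$|\mathbb E[\Xi_j\mid\mathcal G_{j-1}]|+\big|\mathbb E[\Xi_j^2\mid\mathcal G_{j-1}]-\mathrm{Var}_\mu\Xi_1\big|\lesssim(nT)^{-2}.\tag{10}$$

**Lemma B.1.** *Under Assumption A.1, $V_h=V+h\sigma^2+O(h^2)$. For small $|h|$, $p_h$ satisfies Assumption A.1 with enlarged constants that do not depend on $h$. The same holds for Assumption A.2 if $p$ satisfies it and $h=O(r)$.*

When honesty is discussed, our procedures are understood to use these enlarged constants.

*Proof.* The function $\phi$ is bounded and has mean zero given $X$, so $p_h$ is a kernel for small $|h|$. Choose $t_1$ with $K\rho^{t_1}\le1/8$. The $t_1$-step kernel changes by $O(h)$ in total variation, so its Dobrushin coefficient stays below $1/2$. This gives uniform ergodicity and $\|\mu_h-\mu\|_{TV}=O(h)$. The law of $X_t$ under $\pi$ changes by $O(th)$ in total variation.

By Assumption A.1(c), one more transition turns these bounds into uniform bounds on $\mu$-densities. Hence $d\mu_h/d\mu=1+O(h)$ and $\omega_h=\omega+O(h)$ uniformly.

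The function $Q_h-Q$ solves the Bellman equation of $p_h$ with reward $\mathbb E_h[\varepsilon\mid X]=h\,\mathbb E[\phi\varepsilon\mid X]$. Thus $Q_h=Q+O(h)$ uniformly, and
$$V_h-V=h\,\mu_h\big(\omega_h\,\mathbb E[\phi\varepsilon\mid X]\big)=h\sigma^2+O(h^2).$$
Finally, Cauchy–Schwarz shows that $\Sigma$ and $\mu(\xi\xi^\top)$ change by $O(h)$ in norm, and $a_n$ is replaced by $O(a_n+|h|)$. ∎

For a joint law of the trajectory and $C$, define the *survival measures* $\nu_t(E)=\Pr(C\ge t,E)$ for $E\in\mathcal F_t$. They determine the observed law, because $\Pr(C=t,E)=\nu_t(E)-\nu_{t+1}(E)$, where $\nu_{T+1}=0$.

**Lemma B.2.** *Let $P$ be a path law.*

(a) *Every $[0,1]$-valued $P$-supermartingale $(G_t)_{t\le T}$ with $G_0=1$ equals $P(C\ge t\mid\mathcal F_t)$ for some mechanism.*

(b) *If the survival measures of some joint law satisfy $\nu_t\le P$ on $\mathcal F_t$ for all $t$, then some mechanism applied to $P$ produces the same observed law.*

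*Proof.* (a) Put $q_u=(1-G_u)/\mathbb E[1-G_{u+1}\mid\mathcal F_u]\in[0,1]$, with $0/0=0$. Let $\Psi_t=(1-G_T)\prod_{u=t}^{T-1}q_u$. Then $0=\Psi_0\le\dots\le\Psi_T\le1$, so we may draw $C$ with $P(C<t\mid\mathcal F_T)=\Psi_t$. Since $\Psi_t=q_t\Psi_{t+1}$, backward induction gives $\mathbb E[\Psi_t\mid\mathcal F_t]=1-G_t$.

(b) Apply (a) to $G_t=d\nu_t/dP|_{\mathcal F_t}$. This is a supermartingale because $\nu_{t+1}\le\nu_t$ on $\mathcal F_t$, and $G_0=1$ because $\nu_0$ has mass one. ∎

**Lemma B.3.** *Let the estimates of Section 4.4 use $n_0\le n$ subjects, with $n_0\to\infty$, and a truncation time $m\ge2\ell$. Suppose that $P(C<m)\le\epsilon\le1-c_0$ and $L\epsilon/m+L^2/(n_0m)\to0$. Under Assumptions A.1 and A.2(a,b),*
$$|\mu Y-V|+\|Y-V-\phi\|_2^2=O_p\Big(\frac\epsilon m+\frac L{n_0m}+a_n^2\Big).$$

*Proof.* By coupling, we may replace each trajectory from time $\ell$ onward by a stationary one, keeping subjects independent. For a vector-valued $f$, let $\bar f_i$ be subject $i$'s average of $f(O_t)-\mu f$ over $\ell\le t<m$. Then $\widehat{\mathbb E}f-\mu f$ is the ratio of $n_0^{-1}\sum_i1\{C_i\ge m\}\bar f_i$ to the fraction of subjects with $C_i\ge m$. That fraction exceeds $c_0/2$ with probability tending to one.

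Since $\mathbb E\bar f_i=0$, Cauchy–Schwarz and (9) give, for every vector $e$,
$$\big(\mathbb E[1\{C\ge m\}\,e^\top\bar f]\big)^2=\big(\mathbb E[1\{C<m\}\,e^\top\bar f]\big)^2\lesssim\frac\epsilon m\,\mu(e^\top f)^2.$$
By (9) again, the squared distance of the numerator from its mean is $O_p(\mu|f|^2/(n_0m))$.

First take $f=\xi(\xi-\gamma U)^\top$, with rank-one directions $e$. For unit vectors $e_1,e_2$ we have $\mu(e_1^\top fe_2)^2\lesssim L$, and the Frobenius norm satisfies $\mu\|f\|_F^2\lesssim L^2$. Hence $\|\widehat\Sigma-\Sigma\|=o_p(1)$ and $\|\widehat\Sigma^{-1}\|=O_p(1)$.

Next, $\widehat\beta_Q-\beta_Q=\widehat\Sigma^{-1}\widehat{\mathbb E}f_1$ and $\widehat\beta_\omega-\beta_\omega=\widehat\Sigma^{-\top}(\int U\,d\mathbb G-\widehat{\mathbb E}f_2)$, where
$$f_1=\xi\{R-(\xi-\gamma U)^\top\beta_Q\},\qquad f_2=(\xi-\gamma U)\,\xi^\top\beta_\omega.$$
Both functions satisfy $\mu(e^\top f)^2\lesssim1$ for unit $e$, and $\mu|f|^2\lesssim L$. The Bellman equation gives $|\mu f_1|\lesssim a_n$, and (1) gives $|\int U\,d\mathbb G-\mu f_2|\lesssim a_n$. Clipping does not increase errors. So $\|\widehat Q-Q\|_2^2+\|\widehat\omega-\omega\|_2^2$ has the stated order, and by (3) so does $\|Y-V-\phi\|_2^2$.

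Finally, put $g=\widehat Q-Q$. Identity (1) yields
$$\mu Y-V=\mu\big[(\omega-\widehat\omega)\{g(X)-\gamma g(S',\pi)\}\big],$$
and Cauchy–Schwarz completes the proof. ∎

### B.1 Proof of Theorem 4.3

**Upper bound.** Lemma B.3 with $\epsilon=F(m)$ gives $\mu Y-V=O_p(r(m))$. Condition on the first group.

In the second group, each subject's complete-data average of $Y_t-\mu Y$ has second moment $O(1/m)$. Apply Chebyshev's inequality to the mean of the absolute values of these averages, and to the fraction of subjects with $C\ge m$. It follows that $|\widetilde v-\mu Y|\le K_1/\sqrt m$ with probability tending to one, where $K_1$ depends only on $K,\rho,\gamma,c_0$. Condition on the second group and on this event. Centering at $\widetilde v$ instead of $\mu Y$ then changes any partial sum within a window by $O(\sqrt{k'})$.

For a subject in the third group, let $\chi_j$ indicate that block $j$ is not discarded, as computed from the complete trajectory. It is $\mathcal G_{j-1}$-measurable. With $j$ ranging over $1,\dots,\lfloor m/d\rfloor$,
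$$\widehat V-\mu Y=\frac{\sum_{i,j}\chi_{ij}1\{C_i\ge jd\}\,\Xi_{ij}}{\ell\sum_{i,j}\chi_{ij}1\{C_i\ge jd\}}.$$

*Denominator.* By (9), (10) and Doob's inequality, the largest absolute partial sum in a window has second moment $O(k')$. So $P(\chi_j=0)\le c_0/2$ if $K_0$ is large, and then $P(\chi_j=1,C\ge m)\ge c_0/2$. Each subject contributes a number in $[0,m]$ with mean $\gtrsim m$. The denominator is therefore $\gtrsim nm$ with probability tending to one.

*Numerator.* Replace $1\{C\ge jd\}$ by $1\{(C+k)\wedge T>(j-1)d\}$, which is measurable with respect to $\mathcal G_{j-1}$ and the seed. By (9) and (10), the modified numerator is a martingale sum of variance $O(nm)$ plus a drift of size $O(1)$.

The replacement affects a subject only if $C<m$. It then affects a run of at most $k'/d+2$ consecutive blocks, which meets at most three windows. The blocks with $\chi_j=1$ form an initial segment of each window. Their partial sums are $O(\sqrt{k'}+\ell)=O(\sqrt{k'})$. So each affected subject's contribution changes by $O(\sqrt{k'})$.

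The numerator is thus $O_p(\sqrt{nm}+nF(m)\sqrt{k'})$, which proves (a).

**Lower bound.** Since $r^*\le r(1)\le2$, a small $c$ ensures that $V_h-V\ge h\sigma^2/2$. Let $\Gamma_t=\prod_{u<t}\{1+h\phi(O_u)\}$ be the density of $P_h$ with respect to $P$ on $\mathcal F_t$. Put $t_0=T\wedge\lfloor4/(n{r^*}^2)\rfloor$ and $t_j=(t_0+jk)\wedge T$.

Allow no dropout before $t_0$. On each segment $[t_j,t_{j+1}]$, apply Lemma B.2(a) with a fresh seed to the supermartingale
$$\min\{1,\Gamma_t/\Gamma_{t_j}\}\quad\text{under }P,\qquad\min\{1,\Gamma_{t_j}/\Gamma_t\}\quad\text{under }P_h.$$
Let $C$ be the first resulting time that falls strictly before the end of its segment, or $T$ if there is none. Each decision uses the path only up to the end of its segment, so both mechanisms have foresight $k$.

The conditional survival probabilities multiply across segments. Since $x\min\{1,1/x\}=\min\{1,x\}$, the two sets of survival measures differ by the factor $\Gamma_{t_0}$ at all times $t\ge t_0$. Hence $\Gamma_{t_0}$ is the likelihood ratio of the observed data. The $\chi^2$-divergence for $n$ subjects is at most
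$$(1+h^2\|\phi\|_\infty^2)^{nt_0}-1\le\exp(4c^2\|\phi\|_\infty^2)-1.$$
For small $c$, the total variation distance is thus at most $1/3$.

It remains to check the attrition constraint. Under either law, the conditional probability of leaving within the first $u$ steps of a segment is the total variation distance between the two conditional $u$-step path laws. The same $\chi^2$ bound shows that this is $O(h\sqrt u)$. At most $2t/(k\wedge t)$ segments begin before time $t$, so
$$\Pr(C<t)\lesssim ht/\sqrt{k\wedge t}.$$
For $t>t_0$ we have $(nt)^{-1/2}\le r^*/2$, and (4) then gives $F(t)\ge r^*t/(2\sqrt{k\wedge t})$. Both mechanisms therefore lie in $\mathcal M(F,k)$ for small $c$. Le Cam's two-point argument proves (b). ∎

### B.2 Proof of Theorem 4.4

The growth condition gives $\ell^2/t_*\to0$. Hence $\ell/d\to0$, $\theta d\to0$ and $1/T=o(r_n)$. Also $1/(n_0T)\le r_n^2$ for $n_0=\lceil\sqrt n\rceil$. Lemma B.3 therefore gives $\mu Y-V=o_p(r_n)$ and $\|Y-V-\phi\|_2=o_p(1)$. By conditioning and passing to subsequences, we may treat $Y$ as deterministic and replace $o_p$ by $o$.

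Fix $y$, and put $v=V-yr_n$, $J=\lfloor T/d\rfloor$ and $\tau=\theta^2d\sigma^2$. Then
$$\tau\to0,\qquad\frac dT=\frac{\tau}{\vartheta^2\sigma^2\sqrt n},\qquad\tau J\asymp\sqrt n.\tag{11}$$
The variables $\phi(O_t)$ are martingale differences. Applying (9) to $Y-V-\phi$ gives $\mathrm{Var}_\mu\Xi_1=d\sigma^2(1+o(1))$. Since $r_n=\theta/(\vartheta\sqrt n)$, (10) now yields
$$|Z_j|=o(1),\qquad\mathbb E[Z_j\mid\mathcal G_{j-1}]=\frac\tau{\sqrt n}\Big\{\frac y{\vartheta\sigma^2}+o(1)\Big\},\qquad\mathbb E[Z_j^2\mid\mathcal G_{j-1}]=\tau\{1+o(1)\}.\tag{12}$$
These estimates are uniform in $j$ and in the sample path. For large $n$ we have $1+Z_j>0$, and (5) gives
$$D_j+W_j=1+\sum_{u\le j}W_{u-1}Z_u.\tag{13}$$

**Step 1. The working capital.** We have $W_j\le\prod_{u\le j}(1+Z_u)$. By (12) and Taylor expansion, $\mathbb E[\sqrt{1+Z_j}\mid\mathcal G_{j-1}]=1-\tau/8+o(\tau)$. Since $W_j\le1$, for large $n$,
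$$\mathbb EW_j^2\le\mathbb EW_j\le\mathbb E\sqrt{W_j}\le e^{-\tau j/10}.\tag{14}$$
Thus $\sqrt n\,\mathbb EW_J\to0$, and by Minkowski's inequality $\tau\sum_jW_j$ has bounded second moment. Taking expectations in (13) gives $\mathbb ED_J\to1$.

Let $\Delta_j=D_j-D_{j-1}$. If $\Delta_j>0$, then $W_j=1$ and $W_{j-1}(1+Z_j)=1+\Delta_j$, with $\Delta_j=o(1)$. So for $f(w)=w\log w$ and for $f(w)=w^2$,
$$f(W_j)=f\big(W_{j-1}(1+Z_j)\big)-\{f'(1)+o(1)\}\Delta_j.$$
Write $W=W_{j-1}$. By (12), the conditional mean of $f(W(1+Z_j))-f(W)$ is $\tau W/2+o(\tau)\sqrt W$ for the first function and $\tau W^2(1+o(1))$ for the second. Summing over $j$ and using (14), we get
$$0=\frac\tau2\sum_{j<J}\mathbb EW_j-1+o(1),\qquad-1=\tau\sum_{j<J}\mathbb EW_j^2-2+o(1).$$
Therefore
$$\tau\sum_{j<J}\mathbb EW_j\to2,\qquad\tau\sum_{j<J}\mathbb EW_j^2\to1.\tag{15}$$

**Step 2. The complete-data statistic.** Let $\mathcal T^\circ(v)=n_1^{-1/2}\sum_i(D_{i,J}-1)$. By (13) and (14),
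$$\mathcal T^\circ(v)=n_1^{-1/2}\sum_i\sum_{j\le J}W_{i,j-1}Z_{ij}+o_p(1).$$
Order the pairs $(i,j)$ lexicographically and subtract conditional means. The resulting martingale has uniformly vanishing increments. By (12), (15) and Chebyshev's inequality across subjects, its predictable variance tends to $1$ in probability. In the same way, the sum of the conditional means tends to $2y/(\vartheta\sigma^2)$. The martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) gives
$$\mathcal T^\circ(v)\Rightarrow N\big(2y/(\vartheta\sigma^2),\,1\big).\tag{16}$$

For $|v|<2B$, the event $\{\widehat V_->v\}$ equals $\{\mathcal T(v)>z_\alpha\}$. Since $D_j$ is nondecreasing in $j$, we have $\mathcal T(v)\le\mathcal T^\circ(v)$ on every sample path. Taking $y=0$ in (16) proves (a).

**Step 3. Dividends lost to Markov dropout.** Let $\mathcal L=D_J-D_{\lfloor C/d\rfloor}$. For $j\le J$, put
$$g_j=G_{(j-1)d}-G_{jd}=P(\lfloor C/d\rfloor=j-1\mid\mathcal F_T).$$
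This variable is $\mathcal G_j$-measurable and lies in $[0,Kd/T]$. For $q=1,2$ we have $\mathbb E\mathcal L^q=\sum_j\mathbb E[g_j(D_J-D_{j-1})^q]$. By (13),
$$D_J-D_{j-1}=W_{j-1}(1+Z_j)-W_J+\sum_{u>j}W_{u-1}Z_u.\tag{17}$$
Split the last sum into its martingale part and its drift. Then (12) and (14) show that (17) has second moment $O(e^{-\tau j/10})$. Hence $\mathbb E\mathcal L^2\lesssim d/(T\tau)\to0$.

For the mean, the term $W_J$ contributes $o(n^{-1/2})$. After conditioning on $\mathcal G_j$, the last sum in (17) contributes at most
$$O(d/T)\,o(\tau)\sum_j\sum_{u>j}\mathbb EW_{u-1}=o\big(d/(T\tau)\big)=o(n^{-1/2}).$$
Since $d\to\infty$ and $d/T\to0$, uniform ergodicity gives, uniformly in $j$ and the path,
$$\mathbb E[g_j\mid\mathcal G_{j-1}]=G_{(j-1)d}\{\Lambda+o(1)\}\,d/T.$$
We have $1-G_{(j-1)d}\le Kjd/T$. Replacing $G_{(j-1)d}$ by one therefore changes $\sum_j\mathbb E[g_jW_{j-1}]$ by at most a constant times $(d/T)^2\sum_jje^{-\tau j/10}=O(1/n)$. By (11) and (15),
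$$\sqrt n\,\mathbb E\mathcal L=\sqrt n\,\frac{\Lambda d}T\sum_{j<J}\mathbb EW_j+o(1)\to\frac{2\Lambda}{\vartheta^2\sigma^2}.$$
Chebyshev's inequality now shows that $\mathcal T^\circ(v)-\mathcal T(v)=n_1^{-1/2}\sum_i\mathcal L_i$ converges to this constant in probability. Together with (16), this proves (b). ∎

### B.3 Proof of Theorem 4.5

Fix $y>0$, and put $h=-yr_n/\sigma^2$ and $\kappa=y^2/(2\Lambda\sigma^2)$. We tilt the true law by the reciprocal of a running maximum. We then show that the tilted observations can arise from $p_h$, and we compute how hard they are to distinguish from the true ones.

Extend the trajectory and the Markov mechanism to infinite time, and call their joint law $P$. Then $C$ is finite almost surely, and the original dropout time is $C\wedge T$. With $\Gamma_t$ as in Section B.1, define
$$H_t=G_t/\Gamma_t,\qquad M_t=\max_{t\le u\le C}H_u/H_t\ \ \text{on }\{C\ge t\},\qquad\psi(x)=\mathbb E[1/M_0\mid X_0=x].$$
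Given $\mathcal F_t$ and $\{C\ge t\}$, the future trajectory and $C-t$ start afresh from $X_t$. Hence
$$\mathbb E[1\{C\ge t\}/M_t\mid\mathcal F_t]=G_t\,\psi(X_t).\tag{18}$$

**Step 1. The running maximum.** Consider any sequence of starting points. We have $\sqrt n\,|h|=y/(\sigma^2\sqrt{t_*})$ and $t_*\to\infty$. Over $O(t_*)$ steps, the quadratic terms in the expansion of $\sqrt n\log H_t$ sum to $O(Th^2+1/T)=o(1)$.

By uniform ergodicity, the time averages of $\mathbb E[\phi^2\mid X_t]$ and of $T\lambda(O_t)$ converge in probability to $\sigma^2$ and $\Lambda$. The martingale functional central limit theorem (Hall and Heyde, 1980, Chapter 4) gives, on compact intervals of $u$,
$$\sqrt n\log H_{\lfloor ut_*\rfloor}\Rightarrow(y/\sigma)\,\mathbb B_u-\Lambda u,$$
where $\mathbb B$ is standard Brownian motion. The supremum of the limit over $u\ge0$ has the law of $\kappa\mathcal E$, where $\mathcal E$ is standard exponential.

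To control large times, note that $\lambda\ge1/(KT)$ and $h^2=o(1/T)$. So for large $n$,
$$\sqrt n\log H_t\le N_t:=\frac y{\sigma^2\sqrt{t_*}}\sum_{u<t}\phi(O_u)-\frac t{2Kt_*}.$$
By Hoeffding's lemma, $\exp(c_1N_t+c_2t/t_*)$ is a supermartingale for suitable constants $c_1,c_2>0$. Ville's inequality gives, for $a,u\ge0$,
$$P\Big(\sup_{t\ge ut_*}\sqrt n\log H_t\ge a\Big)\le e^{-c_1a-c_2u}.$$
Moreover, $P(C<ut_*)\to0$ for each fixed $u$. It follows that $\sqrt n\log M_0\Rightarrow\kappa\mathcal E$, with uniformly exponential tails. Therefore
$$\sqrt n\,(1-1/M_0)\Rightarrow\kappa\mathcal E,\quad\text{with convergence of all moments.}\tag{19}$$
The starting points were arbitrary, so this convergence is uniform in $X_0$. In particular, $\psi=1-\{\kappa+o(1)\}/\sqrt n$ uniformly.

**Step 2. The tilted law can arise from $p_h$.** Let $\epsilon_n=\sqrt n\log(\sup\psi/\inf\psi)$, which tends to zero, and put $t_0=\lceil K\epsilon_nt_*\rceil$. Then $t_0/t_*\to0$, and
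$$G_{t_0}\le e^{-t_0/(KT)}\le\inf\psi/\sup\psi.\tag{20}$$
Define $dP^*=\Pi\,dP$, where
$$\Pi=\Gamma_{t_0}\Pi_1,\qquad\Pi_1=1\{C<t_0\}+\frac{1\{C\ge t_0\}}{M_{t_0}\,\psi(X_{t_0})}.$$
By (18), $\mathbb E[\Pi_1\mid\mathcal F_{t_0},C\wedge t_0]=1$. So $P^*$ is a probability measure.

We check that its survival measures are dominated by $P_h$. For $t\le t_0$ and $E\in\mathcal F_t$,
$$P^*(C\ge t,E)=\mathbb E[\Gamma_{t_0}1\{C\ge t\}1_E]\le P_h(E).$$
For $t>t_0$, we have $M_{t_0}\ge(H_t/H_{t_0})M_t$ on $\{C\ge t\}$. By (18) and (20),
$$\mathbb E[\Pi\,1\{C\ge t\}\mid\mathcal F_t]\le\Gamma_{t_0}\frac{H_{t_0}}{H_t}\,\frac{G_t\,\psi(X_t)}{\psi(X_{t_0})}=\Gamma_t\,G_{t_0}\frac{\psi(X_t)}{\psi(X_{t_0})}\le\Gamma_t.$$
By Lemma B.2(b), the observed data under $P^*$, censored at $T$, have exactly the law generated by $p_h$ and some mechanism.

**Step 3. The limiting testing problem.** First,
$$n\,\mathbb E(\Gamma_{t_0}-1)^2\lesssim nh^2t_0\lesssim t_0/t_*\to0.$$
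On $\{C\ge t_0\}$, an event whose probability tends to one,
$$\Pi_1-1=\{1/M_{t_0}-\psi(X_{t_0})\}/\psi(X_{t_0}).$$
Since (19) is uniform in the starting point, $\sqrt n(\Pi_1-1)$ converges in law to $\kappa(1-\mathcal E)$. Its second moment converges to $\kappa^2$, and its conditional second moment given $\mathcal F_{t_0}$ is uniformly bounded.

It follows that $\sqrt n(\Pi-\Pi_1)\to0$ in $L^2$. So the centered variables $\sqrt n(\Pi-1)$ have variance tending to $\kappa^2$, and their squares are uniformly integrable. Lindeberg's theorem and a Taylor expansion give, for $n$ independent subjects,
$$\sum_{i\le n}\log\Pi_i\Rightarrow N(-\kappa^2/2,\ \kappa^2)\quad\text{under }P^n.$$
Thus $P^n$ and $(P^*)^n$ are mutually contiguous. The Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 15) give, for any events $E_n$,
$$\limsup\,(P^*)^n(E_n)\le\alpha\quad\Longrightarrow\quad\limsup P^n(E_n)\le\Phi(\kappa-z_\alpha).\tag{21}$$

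**Step 4. Conclusion.** We have $\mathbb E|\Pi-1|\to0$ and $P(C\ge T)\ge(1-K/T)^T$. So the mechanism from Step 2 has completion probability at least $e^{-K}-o(1)$, and the definition of honesty applies to it.

Take $E_n=\{\widetilde V_->V_h\}$ in (21). For $0<y_0<y$, Lemma B.1 gives $V_h\le V-y_0r_n$ for large $n$. Hence
$$\limsup P^n(V-\widetilde V_-<y_0r_n)\le\Phi\Big(\frac{y^2}{2\Lambda\sigma^2}-z_\alpha\Big).$$
Letting $y\downarrow y_0$ proves (a).

For (b), contiguity shows that both endpoints remain $V+o_p(r_n)$ under $(P^*)^n$. The true value for that observed law is $V_h=V-\{y+o(1)\}r_n$, so the coverage tends to zero. ∎
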